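# Verified Proposal Integration beyond Subset Selection: A Dichotomy for All Factor Types

Claude

*Autonomous unpublished manuscript*

## Abstract

When parallel agents edit different blocks of one artifact, a coordinator that accepts or rejects whole proposals can guarantee only a $1/\chi_f(G)$ fraction of their verified gain, where $G$ is the dependency graph. We ask for which kinds of objective factors this loss remains when the coordinator may take proposals apart and rewrite the variables they touch. We answer the question for every family of factors over a finite alphabet, with hard constraints allowed. There are two cases, separated by a system of linear inequalities. If the system is solvable, a fixed list of variable-by-variable merges retains a $1/r$ fraction, where $r$ is the largest number of blocks in one factor. These merges do not use the graph. If the system is unsolvable, the optimal fraction is exactly $1/\chi_f(G)$ on every graph, even with full knowledge of the objective and unlimited computation. In particular, the optimal fraction on the five-cycle is either $2/5$ or at least $1/2$, and this value determines the case. For finite-valued factors, the division matches the Thapper–Živný complexity dichotomy. With hard constraints, it differs from the division between easy and NP-hard objectives.

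## 1 Introduction

Edits produced in parallel can each improve a shared artifact and still combine badly. Li, Demidovich and Richtárik [1] determined the worst-case cost of this interference. A coordinator that selects a subset of the proposals can always keep a $1/\chi_f(G)$ fraction of their total verified gain, and in general it can keep no more. Their tight instance uses one particular penalty and treats each proposal as indivisible. An application, however, comes with its own kinds of checks, and a proposal usually changes many variables.

For example, let each of $m\ge3$ blocks contain two binary variables $x_{b1},x_{b2}$, and consider

$$
F(x)=\sum_{b\ne b'}|x_{b1}-x_{b'2}|+(m-2)\sum_b\big(|x_{b1}-0|+|x_{b2}-1|\big). \tag{1}
$$

The first sum runs over ordered pairs, so $F$ is a graph cut with fixed terminals. Every block starts at $(0,1)$, and every agent proposes $(1,0)$. Each proposal gains $2$ alone, while any $j$ of them together gain $2j(2-j)\le2$. Subset selection thus keeps a $1/m$ fraction. Applying only the changes from $0$ to $1$, in all blocks at once, gains $m$, which is half of the total.

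This raises a classification question. For which kinds of factors can taking proposals apart beat the fractional chromatic bound? One might expect a range of answers governed by different graph parameters. We show that either the bound cannot be improved on any graph, or it can be replaced by a guarantee that ignores the graph.

**Contributions.**

- We define a *midpoint rule*, a randomized way to merge two edits variable by variable. Any family of factors with such a rule admits retention $1/r$ for any number of proposals, where each factor meets at most $r$ blocks. Subset selection, in contrast, stays at $1/\chi_f(G)$ unless edits never interact (Section 3).
- We prove the converse, which is our main result. Without a midpoint rule, the optimal retention is exactly $1/\chi_f(G)$ for every $G$, even if edited variables may be given arbitrary new values (Section 4).
- We derive a convergence rate free of $\chi_f(G)$, compare the dichotomy with computational tractability, and find the exact retention for several families, including ones that arise in [1] (Sections 5–6).

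**Related work.** The integration model and the bound $1/\chi_f(G)$ are from [1]. Ilin and Richtárik [2] analyze a coordinator that picks the best checked combination of proposals, and bound its progress by coloring the realized conflicts. Both works select whole proposals. Combining labelings variable by variable is familiar from fusion moves in computer vision [3]. We know of no earlier classification of how much of the summed singleton gain such combinations can keep.

For a sum of convex terms, each involving at most $r$ blocks, Jensen's inequality shows that damping all proposals by $1/r$ keeps a $1/r$ fraction. The same parameter controls parallel coordinate descent [4]. Our results identify exactly which discrete factor types allow this guarantee.

Our tools come from valued constraint satisfaction. Thapper and Živný [5] showed that a finite-valued language is solvable by linear programming if it has a binary symmetric fractional polymorphism, and is NP-hard otherwise. Languages with hard constraints are treated in [6, 7]. We borrow three ideas from this literature: duality over the table of an operation [8], raising the arity of an operation by repeated composition [5, 9], and the geometric study of expressible unary costs [5]. The complexity dichotomies do not settle our question. Their gadgets share auxiliary variables freely, whereas here each variable belongs to one block and only that block's agent can change it. With hard constraints, this difference changes the classification.

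## 2 Problem Formulation

**Variables and factors.** Fix a finite alphabet $D$ with $|D|\ge2$. A *language* $\Gamma$ is a set, possibly infinite, of functions $\ell:D^k\to\mathbb R\cup\{\infty\}$, where the arity $k$ may vary. The value $\infty$ marks a violated hard constraint. We assume throughout that some member of $\Gamma$ takes two different finite values, since otherwise all gains are zero.

**Assumption 1 (Factor types).** An artifact is a tuple $x\in D^V$ for a finite variable set $V$, and

$$
F(x)=C+\sum_{j=1}^M\lambda_j\,\ell_j(x_{S_j}), \tag{2}
$$

where $C\in\mathbb R$, $\lambda_j>0$, $\ell_j\in\Gamma$, and $S_j$ is a tuple of variables, possibly with repetitions.

**Dependency structure.** The variables are partitioned into $m$ blocks, and $x_b$ denotes the restriction of $x$ to block $b$. A graph $G$ on $[m]$ is a *certificate* if the blocks met by each factor form a clique. The *width* of the objective is the largest number of blocks met by one factor. It is at most the clique number $\omega(G)$ and at most the largest arity.

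We use the following dual description of the fractional chromatic number, where $\mathcal I(G)$ is the family of independent sets:

$$
\frac1{\chi_f(G)}=\inf_{w\in(0,\infty)^m}\frac{\max_{I\in\mathcal I(G)}\sum_{b\in I}w_b}{\sum_b w_b}. \tag{3}
$$

**Proposals and merges.** A *round* consists of an objective, a base artifact $x$, and one proposal $y_b$ for each block, such that $F(x)$ and all $F(x_{-b},y_b)$ are finite. An idle block has $y_b=x_b$. The singleton gains are

$$
g_b:=F(x)-F(x_{-b},y_b),
$$

and the round is *verified* if they are all nonnegative. The full union is $y=(y_1,\dots,y_m)$, which may have infinite loss.

A *merge* is any artifact $z$ that agrees with $x$ on every variable that no proposal changes. On the other variables it is unrestricted. A *subset merge* has $z_b\in\{x_b,y_b\}$ for every block. Define

$$
\rho_\Gamma(G):=\inf\ \frac{F(x)-\min_{z\text{ a merge}}F(z)}{\sum_b g_b},
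$$

where the infimum is over verified rounds with certificate $G$ and positive total gain. Define $\sigma_\Gamma(G)$ in the same way using subset merges.

Proposals on an independent set affect disjoint sets of factors, so their gains add. Together with (3), this gives the guarantee of [1, Theorem 1]:

$$
\frac1{\chi_f(G)}\le\sigma_\Gamma(G)\le\rho_\Gamma(G). \tag{4}
$$

## 3 Graph-Free Proposal Integration

Our conditions concern one factor at a time. An *$r$-test* consists of a function $\ell\in\Gamma$, a partition of its argument positions into $r$ possibly empty parts, and tuples $x,y$ such that $\ell(x)$ and all $\ell(x_{-i},y_i)$, $i\in[r]$, are finite. Here subscripts refer to the parts.

**Selecting whole proposals.** We first show that restricting the factor types almost never helps subset selection. Call $\Gamma$ *modular* if every $2$-test satisfies

$$
\delta:=\ell(y)+\ell(x)-\ell(y_1,x_2)-\ell(x_1,y_2)=0 .
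$$

**Proposition 1 (Subset merges).** *If $\Gamma$ is modular, then $\sigma_\Gamma(G)=1$ for every $G$. Otherwise $\sigma_\Gamma(G)=1/\chi_f(G)$ for every $G$.*

*Proof.* In the modular case, adding proposals one at a time shows that every subset gains exactly the sum of its singleton gains.

Otherwise some test has $\delta\ne0$. If $\delta<0$, all four values are finite, and exchanging $x_1$ with $y_1$ reverses the sign. We may therefore assume $\delta\in(0,\infty]$. For each edge of $G$, take a copy of this test on fresh variables, give it weight $K$, and place its two parts in the two endpoint blocks.

Let $t_b\in\{0,1\}$ indicate acceptance of proposal $b$. The copy on edge $bb'$ contributes an affine function of $t$, plus $K\delta$ when $t_b=t_{b'}=1$. Inside block $b$, we can add any real multiple of $t_b$. To do so, weight a fresh factor that takes two different finite values, and let the proposal move between them in the required direction.

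For any $w\in(0,\infty)^m$, we thus obtain the objective of [1, Theorem 2]. It has singleton gains $w_b$ and a penalty $K\delta$ for each edge with both endpoints accepted. For large $K$ the best subset is independent, and (3) and (4) finish the proof. $\square$

**Merge rules.** Let $\mathcal O$ be the finite set of maps $h:D^2\to D$ with $h(a,a)=a$ for all $a$. Applying $h$ to each variable gives a merge $h(x,y)$. An *$r$-rule* for $\Gamma$ is a probability distribution on $\mathcal O$ such that every $r$-test satisfies

$$
\mathbb E\,\ell\big(h(x,y)\big)\le\frac1r\sum_{i=1}^r\ell(x_{-i},y_i). \tag{5}
$$

Maps of probability zero do not contribute to the expectation. We call a $2$-rule a *midpoint rule*. For finite $\Gamma$, its existence is a linear feasibility problem with $|\mathcal O|$ unknowns.

**Theorem 2 (Graph-free gain retention).** *If $\Gamma$ has a midpoint rule, then it has an $r$-rule for every $r\ge1$. Under any $r$-rule, every round of width at most $r$ satisfies*

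$$
F(x)-\mathbb E\,F\big(h(x,y)\big)\ \ge\ \frac1r\sum_{b=1}^m g_b. \tag{6}
$$

*Proof.* **Summing over factors.** Partition the positions of a factor according to their blocks, and add empty parts to reach $r$. This gives an $r$-test. By (5), the expected decrease of the factor is at least $1/r$ times the sum of its decreases under the individual proposals. Summing with the weights in (2) gives (6).

**One improvement step.** The map $h(a,a')=a'$ is a $1$-rule. Let $r\ge3$, and assume by induction that an $(r-1)$-rule exists. Draw $h$ from it, and draw $h'$ independently from the midpoint rule. Given an $r$-test, put

$$
z=h(x,y),\qquad x'=h'(x,z),\qquad y'=h'(x,y).
$$

Write $L(x,y)$ for the right side of (5), and fix a part $i$.

Apply the $(r-1)$-rule first to the $r-1$ edits other than edit $i$, absorbing the unedited part $i$ into another part. Then apply it to edit $i$ alone, with $r-2$ empty parts. This gives

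$$
\begin{aligned}
\mathbb E\,\ell(z_{-i},x_i)&\le\frac1{r-1}\sum_{j\ne i}\ell(x_{-j},y_j),\\
\mathbb E\,\ell(x_{-i},z_i)&\le\frac1{r-1}\,\ell(x_{-i},y_i)+\frac{r-2}{r-1}\,\ell(x).
\end{aligned} \tag{7}
$$

Both tuples on the left therefore have finite cost almost surely.

Now split the positions into part $i$ and the rest. Conditionally on $h$, apply the midpoint rule at base $x$, once with union $(z_{-i},y_i)$ and once with union $z$:

$$
\begin{aligned}
\mathbb E\,\ell(x'_{-i},y'_i)&\le\tfrac12\,\ell(x_{-i},y_i)+\tfrac12\,\mathbb E\,\ell(z_{-i},x_i),\\
\mathbb E\,\ell(x')&\le\tfrac12\,\mathbb E\,\ell(x_{-i},z_i)+\tfrac12\,\mathbb E\,\ell(z_{-i},x_i).
\end{aligned}
$$

Substitute (7), and average the first inequality over $i$. With $\beta=\frac{r-2}{2(r-1)}$, we obtain

$$
\mathbb E\,L(x',y')\le L(x,y),\qquad
\mathbb E\,\ell(x')\le\beta\,\ell(x)+(1-\beta)L(x,y). \tag{8}
$$

In particular, $(x',y')$ is again an $r$-test almost surely.

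**Passing to the limit.** Repeat the step $n$ times with fresh randomness. The resulting base is $h_n(x,y)$ for a random $h_n\in\mathcal O$ whose distribution does not depend on the test. By (8),

$$
\mathbb E\,\ell\big(h_n(x,y)\big)\le\beta^n\ell(x)+(1-\beta^n)L(x,y).
$$

Take a convergent subsequence of these distributions. A map with infinite cost on some test has probability zero for every $n$, and hence in the limit. Since $\beta<1$, the limit satisfies (5) for every test. $\square$

**One round of the method.** The coordinator need not compute the rule. It can accept

$$
x^+\in\operatorname*{arg\,min}_{z\in\{h(x,y)\,:\,h\in\mathcal O\}}F(z). \tag{9}
$$

This uses neither $G$ nor the factors, and the number of candidates depends only on $D$. For a binary alphabet the candidates are the base, the union, and their coordinatewise minimum and maximum. In (1), either of the last two retains one half. Adding the safe candidate of [1] to the list preserves the guarantee $1/\chi_f(G)$ for every language.

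## 4 Tightness without a Midpoint Rule

A midpoint rule is a restrictive kind of merge, since it applies one map everywhere and ignores the objective. The next theorem shows that when no such rule exists, no other merge improves on fractional coloring.

**Theorem 3 (Tightness for arbitrary merges).** *If $\Gamma$ has no midpoint rule, then $\rho_\Gamma(G)=1/\chi_f(G)$ for every nonempty graph $G$. The infimum is approached by rounds of width at most two in which all singleton gains are positive.*

The proof first turns the missing rule into a two-block objective. It then converts this objective into an exclusion constraint using only costs inside single blocks. Finally, it places that constraint on every edge of $G$.

**A symmetric two-block objective.** A *pinned sum* is an expression of the form (2) in which some arguments are replaced by constants from $D$. A round can supply such constants through variables that no proposal changes.

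A map in $\mathcal O$ is specified by its values on $T=\{(a,a')\in D^2:a\ne a'\}$. We identify $\mathcal O$ with $A=D^T$ and call its elements *states*. A state is thus an assignment to $|T|$ variables.

**Lemma 4.** *If $\Gamma$ has no midpoint rule, there are a symmetric pinned sum $\Phi:A\times A\to\mathbb R\cup\{\infty\}$ and states $p,q$ with*

$$
\Phi(p,p)<\infty,\qquad \Phi(q,p)<\min_{c\in A}\Phi(c,c).
$$

*Proof.* For a $2$-test $t$, let

$$
e_t(h)=\ell\big(h(x,y)\big)-\tfrac12\big[\ell(y_1,x_2)+\ell(x_1,y_2)\big].
$$

The distributions with $\mathbb E\,e_t(h)\le0$ form a closed subset of the simplex. By compactness, some finite family of tests has no common solution.

Let $\mathcal O'$ consist of the maps on which every $e_t$ in this family is finite. It contains the map $p(a,a')=a$. The minimax theorem gives weights $\lambda_t\ge0$ with $\sum_t\lambda_te_t(h)>0$ for all $h\in\mathcal O'$. After a small perturbation all weights are positive, and the inequality then holds on all of $\mathcal O$.

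With $\ell,x,y$ depending on $t$, define

$$
\Phi(h,h')=\sum_t\lambda_t\Big[\ell\big(h(x_1,y_1),h'(x_2,y_2)\big)+\ell\big(h'(x_1,y_1),h(x_2,y_2)\big)\Big].
$$

Each argument is an entry of $h$, an entry of $h'$, or a constant, so $\Phi$ is a symmetric pinned sum. The value $\Phi(p,p)=2\sum_t\lambda_t\ell(x)$ is finite. For $q(a,a')=a'$ and every $h$, we have $\Phi(h,h)-\Phi(q,p)=2\sum_t\lambda_te_t(h)>0$. $\square$

**Costs available inside a block.** Fix this $\Phi$. A function $u$ on $A$ is *expressible* if $u(c)=\min_{d}P(c,d)$ for a pinned sum $P$ with auxiliary variables $d$. Let $\mathcal U$ be the closure of the expressible functions under pointwise convergence in $(-\infty,\infty]$. Write $\operatorname{dom}u$ for the set where $u$ is finite.

The class $\mathcal U$ contains the real constants and each function $\Phi(\cdot,e)$. It is closed under sums, positive multiples, limits, and the operation

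$$
u\ \longmapsto\ \min_{e\in A}\big[\Phi(\cdot,e)+u(e)\big]. \tag{10}
$$

Indeed, sums, positive multiples and (10) preserve expressibility and are continuous.

Let $\iota_B$ equal $0$ on $B$ and $\infty$ elsewhere, and call $B\subseteq A$ *definable* if $\iota_B\in\mathcal U$. Intersections of definable sets are definable. If $u\in\mathcal U$ is somewhere finite, then $\operatorname{dom}u$ and $\arg\min u$ are definable, as the limits of $u/n$ and $n(u-\min u)$ show. Finally, write

$$
\Phi_u(c,e):=\Phi(c,e)+u(c)+u(e).
$$

**Lemma 5 (Exclusion gadget).** *There are states $p,q$, a function $s:A\to[-\infty,1]$ with $-s\in\mathcal U$, and a symmetric function $\Theta:A^2\to\{0,\infty\}$ with the following properties.*

1. *$s(p)=0$, $s(q)=1$, and $\Theta(p,p)=\Theta(q,p)=0$.*
2. *$\Theta(c,e)=\infty$ whenever $s(c)>0$ and $s(e)>0$.*
3. *$\Theta$ is a pointwise limit of positive multiples of $\Phi_u$ for some $u\in\mathcal U$.*

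*Proof.* Call $u\in\mathcal U$ a *witness with pair $(p,q)$* if

$$
\Phi_u(p,p)<\infty,\qquad\Phi_u(q,p)<\min_c\Phi_u(c,c).
$$

By Lemma 4, the zero function is a witness. Choose a witness whose domain $B$ has minimum size. Minimality has the following consequence.

> **(M)** If a witness with domain $B$ has pair $(p,q)$, then every definable set containing $p$ and $q$ contains $B$.

Indeed, for such a set $B'$, the function $u+\iota_{B'}$ is a witness with domain $B\cap B'$.

**Step 1: choosing the base.** We show that $p$ may be assumed to minimize the diagonal $\Phi_u(c,c)$. Let $u$ be a witness with domain $B$ and pair $(p_0,q_0)$. By (10), the function

$$
\eta(c)=\min_e\Phi_u(c,e)
$$

belongs to $\mathcal U$. Put $u'=u+K\eta$, and let $p$ minimize $\Phi_{u'}(c,c)=\Phi_u(c,c)+2K\eta(c)$.

For large $K$, the state $p$ minimizes $\eta$ among the states with $\Phi_u(c,c)<\infty$. Hence

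$$
\eta(p)\le\eta(p_0)\le\Phi_u(q_0,p_0)<\Phi_u(p,p).
$$

Choose $q$ with $\Phi_u(p,q)=\eta(p)$. Symmetry gives $\eta(q)\le\eta(p)$, so

$$
\Phi_{u'}(q,p)\le(1+2K)\,\eta(p)<\Phi_{u'}(p,p).
$$

Thus $u'$ is a witness whose state $p$ minimizes the diagonal. Its domain lies in $B$ and therefore equals $B$. We replace $u$ by $u'$.

**Step 2: hard constraints.** Put $s(c)=\Phi_u(p,p)-\Phi_u(c,p)$, so that $-s\in\mathcal U$, $s(p)=0$ and $s(q)>0$. Call $c$ *improving* if $s(c)>0$. By Step 1, $(p,c)$ is a pair for $u$ whenever $c$ is improving.

For $c\in B$, the set $N(c)=\{e\in B:\Phi(e,c)<\infty\}$ is definable. Since $N(p)$ contains $p$ and $q$, property (M) gives $N(p)=B$. By symmetry, $p\in N(c)$ for all $c\in B$.

Suppose first that $\Phi(c,e)=\infty$ for all improving $c,e$, including $c=e$. Replace $q$ by a maximizer of $s$, rescale $s$ so that $s(q)=1$, and take $\Theta=\lim_n\Phi_u/n$. All three properties hold.

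Otherwise $\Phi(c,e)<\infty$ for some improving $c,e$. Then $N(c)$ contains $p$ and $e$, so $N(c)=B$ by (M). For every $c'\in B$, the set $N(c')$ now contains $p$ and $c$, so it also equals $B$. We may therefore assume from here on that $\Phi$ is finite on $B\times B$. In this case we construct new $p,q,s$.

**Step 3: costs of both signs.** Let $\mathcal V$ consist of the members of $\mathcal U$ with domain exactly $B$, viewed as real functions on $B$. It is a convex cone containing the constants and the restrictions of $\Phi(\cdot,e)$ for $e\in B$.

For $v\in\mathcal V$, let $R(v)\subseteq B^2$ be the set of minimizers of $\Phi_v$. The function $v$ is a witness exactly when $R(v)$ avoids the diagonal, and then every element of $R(v)$ is a pair for $v$. Choose a witness $u\in\mathcal V$ for which $R=R(u)$ is as small as possible.

The states that occur in $R$ are the minimizers of $c\mapsto\min_e\Phi_u(c,e)$, so they form a definable set. By (M), every state of $B$ occurs in $R$.

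Take $v\in\mathcal V$ and a small $\varepsilon>0$. The set $R(u+\varepsilon v)$ consists of the pairs of $R$ that minimize $v(c)+v(e)$. It avoids the diagonal, so by the choice of $u$ it equals $R$. Therefore

$$
v(c)+v(e)\ \text{ is constant over }(c,e)\in R. \tag{11}
$$

Moreover, every $c\in B$ occurs in a minimizing pair of $\Phi_{u+\varepsilon v}$. Consequently,

$$
-\varepsilon v(c)=u(c)+\min_e\big[\Phi(c,e)+u(e)+\varepsilon v(e)\big]-\min\Phi_{u+\varepsilon v}
\qquad(c\in B).
$$

By (10), the right side belongs to $\mathcal V$. Thus $\mathcal V$ is a vector space.

**Step 4: isolating one conflict.** Choose a basis $1,v_1,\dots,v_k$ of $\mathcal V$, shifted so that the constant in (11) is zero for each $v_i$. Put $\gamma(c)=(v_1(c),\dots,v_k(c))$. The members of $\mathcal V$ are exactly the affine functions of $\gamma$. For $(c,e)\in R$ we have $\gamma(e)=-\gamma(c)$, so $\gamma(B)=-\gamma(B)$.

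The symmetric matrix $\Phi_u-\min\Phi_u$ on $B\times B$ has all its rows and columns in $\mathcal V$. It therefore equals $Q(\gamma(c),\gamma(e))$ for a symmetric function $Q$ that is affine in each argument. Since $R$ covers $B$ and avoids the diagonal, all $\xi,\zeta\in\gamma(B)$ satisfy

$$
Q(\xi,\zeta)\ge0,\qquad Q(\xi,-\xi)=0,\qquad Q(\xi,\xi)>0. \tag{12}
$$

Let $\xi$ be a vertex of the polytope $\Pi=\operatorname{conv}\gamma(B)$. The affine function $Q(\cdot,-\xi)$ vanishes at $\xi$ and is positive at $-\xi\in\Pi$. It must therefore increase along some edge $[\xi,\zeta]$ of $\Pi$, which means $Q(\zeta,-\xi)>0$. If $Q_0$ denotes the bilinear part of $Q$, then (12) gives

$$
\kappa:=Q_0(\zeta-\xi,\zeta-\xi)=Q(\zeta,-\xi)+Q(\xi,-\zeta)-Q(\zeta,-\zeta)-Q(\xi,-\xi)>0 .
$$

An edge of $\Pi$ is the set of minimizers of an affine function, so $B'=\gamma^{-1}([\xi,\zeta])$ is definable. Define $s:B'\to[0,1]$ by

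$$
\gamma(c)=\xi+s(c)(\zeta-\xi).
$$

This is the restriction of an affine function of $\gamma$. Every real multiple of $s$, extended by $\infty$ outside $B'$, thus lies in $\mathcal U$. Expanding $Q$ along the edge gives constants $\alpha_0,\alpha_1$ with

$$
\Phi_u(c,e)=\alpha_0+\alpha_1\big(s(c)+s(e)\big)+\kappa\,s(c)s(e)\qquad(c,e\in B').
$$

Let $\tilde u\in\mathcal U$ equal $u-\alpha_1s-\alpha_0/2$ on $B'$ and $\infty$ elsewhere. Then $\Phi_{\tilde u}(c,e)=\kappa\,s(c)s(e)$ on $B'\times B'$. Choose $p,q$ with $\gamma(p)=\xi$ and $\gamma(q)=\zeta$, set $s=-\infty$ outside $B'$, and take $\Theta=\lim_n n\,\Phi_{\tilde u}$. All three properties hold. $\square$

**Placing the gadget on a graph.** It remains to realize the gadget by actual rounds.

*Proof of Theorem 3.* Fix $G$ and $w\in(0,\infty)^m$. On $A^m$, define

$$
\widehat F(c)=-\sum_b w_b\,s(c_b)+\sum_{bb'\in E(G)}\Theta(c_b,c_{b'}).
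$$

Its value at $(p,\dots,p)$ is zero, and changing coordinate $b$ to $q$ gives $-w_b$. Whenever $\widehat F(c)$ is finite, the set $\{b:s(c_b)>0\}$ is independent. Since $s\le1$,

$$
\min\widehat F\ge-\max_{I\in\mathcal I(G)}\sum_{b\in I}w_b. \tag{13}
$$

By Lemma 5 and the definition of $\mathcal U$, the function $\widehat F$ is a pointwise limit of functions

$$
F_n(c)=\sum_b\min_{d_b}P_{n,b}(c_b,d_b)+\lambda_n\sum_{bb'\in E(G)}\Phi(c_b,c_{b'}),
$$

where $\lambda_n>0$ and each $P_{n,b}$ is a pinned sum.

Remove the minimizations, and place $c_b$ and $d_b$ in block $b$. Represent each constant argument by a fresh variable. Place it in block $b$ if it occurs in $P_{n,b}$, and in either endpoint block if it occurs in an edge term. The result satisfies Assumption 1, has certificate $G$, and has width at most two.

In the base, let $c_b=p$, let $d_b$ be optimal for $p$, and give the fresh variables their constant values. Proposal $b$ sets $c_b=q$ and makes $d_b$ optimal for $q$. As $n\to\infty$, the base loss tends to zero and the singleton gains tend to $w_b$. For large $n$, this is a verified round with positive gains.

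No proposal changes a variable that represents a constant, so every merge has loss at least $\min F_n$. Since $A^m$ is finite, $\min F_n\to\min\widehat F$. By (13),

$$
\rho_\Gamma(G)\le\frac{\max_{I\in\mathcal I(G)}\sum_{b\in I}w_b}{\sum_bw_b}.
$$

Equations (3) and (4) complete the proof. $\square$

Theorems 2 and 3 combine into the classification.

**Corollary 6 (Merge dichotomy).** *The following are equivalent.*

1. *$\Gamma$ has a midpoint rule.*
2. *$\rho_\Gamma(G)\ge1/\omega(G)$ for every $G$.*
3. *$\rho_\Gamma(C_5)\ge1/2$.*
4. *$\rho_\Gamma(G)>1/\chi_f(G)$ for at least one $G$.*
5. *$\Gamma$ has an $r$-rule for at least one $r\ge2$.*

*Proof.* Theorem 2 gives $1\Rightarrow2$. Since $\omega(C_5)=2$ and $\chi_f(C_5)=5/2$, we have $2\Rightarrow3\Rightarrow4$. Theorem 3 gives $4\Rightarrow1$, and $1\Rightarrow5$ is immediate.

If statement 1 fails, Theorem 3 gives rounds of width at most two on $K_{r+1}$ whose best merges retain less than $1/r$. By (6), no $r$-rule with $r\ge2$ exists. $\square$

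## 5 Convergence and Tractability

**Repeated rounds.** Write $\Delta(x)=F(x)-\min F$, and let $\mathcal H_k$ be the history before round $k$. The local-improvement and error-bound assumptions of [1], with assignment coverage $a$ and error-bound constant $\mu$, give

$$
\mathbb E\Big[\sum_bg_b^k\ \Big|\ \mathcal H_k\Big]\ge\mu a\,\Delta(x^k), \tag{14}
$$

where $0\le\mu a\le1$. The resulting contraction factor in [1, Theorem 5] is $1-\mu a/\chi_f(G)$. A midpoint rule replaces $\chi_f(G)$ by the width.

**Corollary 7 (Graph-free convergence).** *Suppose that $\Gamma$ has a midpoint rule, that $F$ has width at most $r$, and that (14) holds along the trajectory of rule (9). Then, for deterministic $x^0$,*

$$
\mathbb E\,\Delta(x^K)\le\Big(1-\frac{\mu a}r\Big)^K\Delta(x^0).
$$

*Proof.* The best candidate in (9) is at least as good as the average in (6). Hence $\Delta(x^{k+1})\le\Delta(x^k)-\frac1r\sum_bg^k_b$. Apply (14), take expectations, and iterate. $\square$

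**Comparison with global optimization.** Let $\mathrm{VCSP}(\Gamma)$ denote the problem of minimizing (2). A *fractional polymorphism* of arity $r$ is a random map $f:D^r\to D$ such that

$$
\mathbb E\,\ell\big(f(t^1,\dots,t^r)\big)\le\frac1r\sum_i\ell(t^i)
$$

for every $\ell$ in the language and all tuples $t^i$ of finite cost. It is *symmetric* or *cyclic* if every map in its support is invariant under all permutations or all cyclic shifts of its arguments, respectively.

We use two published results about finite languages.

- A rational-valued language with a binary symmetric fractional polymorphism is solved by the basic linear programming relaxation. Every other rational-valued language is NP-hard [5, Theorem 6].
- A language with values in $\mathbb Q\cup\{\infty\}$ that has no cyclic fractional polymorphism of arity at least two is NP-hard [6]; see also [7].

Let $\Gamma_c$ be obtained from $\Gamma$ by also allowing arguments to be fixed to constants.

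**Proposition 8 (Merging and tractability).** *Let $\Gamma$ be finite, with values in $\mathbb Q\cup\{\infty\}$.*

1. *Suppose all values are finite. If $\Gamma$ has a midpoint rule, then $\mathrm{VCSP}(\Gamma_c)$ is solvable in polynomial time. Otherwise it is NP-hard.*
2. *In general, if $\Gamma$ has no midpoint rule, then adding the hard constraints $x_v=a$, $a\in D$, gives an NP-hard language.*
3. *Some NP-hard language with hard constraints has $\sigma_\Gamma(G)=1$ for every $G$.*

*Proof.* For the first claim, we show that $\Gamma$ has a midpoint rule exactly when $\Gamma_c$ has a binary symmetric fractional polymorphism.

Given such a polymorphism $f$, let $h$ agree with $f$ on unequal arguments and put $h(a,a)=a$. In a $2$-test, fix the positions where $x$ and $y$ agree. Apply $f$ to $(y_1,x_2)$ and $(x_1,y_2)$ on the remaining positions. By symmetry the result is $h(x,y)$, so (5) holds.

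Conversely, order $D$, draw $h$ from a midpoint rule, and put

$$
f(a,a')=h\big(\min\{a,a'\},\max\{a,a'\}\big). \tag{15}
$$

Given tuples $t,t'$, let $x$ and $y$ be their coordinatewise minimum and maximum. Let part 1 consist of the positions where $t$ exceeds $t'$. This is a $2$-test because all costs are finite, and its two single edits are $t$ and $t'$. Thus $f$ is a symmetric fractional polymorphism of $\Gamma$. It also serves for $\Gamma_c$, since $f(a,a)=a$.

For the second claim, suppose the extended language has a cyclic fractional polymorphism $f$ of arity $r\ge2$. The added constraints force $f(a,\dots,a)=a$. Applying $f$ to the $r$ single edits of a test shows that $h(a,a')=f(a',a,\dots,a)$ is an $r$-rule. Corollary 6 then gives a midpoint rule, a contradiction.

For the third claim, take $D=\{0,1\}$, the unary costs $a$ and $1-a$, and hard linear equations modulo two in at most three variables. This language expresses the NP-hard nearest codeword problem [10]. In any $2$-test we have $y=(y_1,x_2)+(x_1,y_2)-x$, so the union satisfies each equation that these three tuples satisfy. The language is modular, and Proposition 1 applies. $\square$

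## 6 Examples

Table 1 lists exact retention factors for six languages.

**Table 1.** Worst-case retention on any graph $G$ with at least one edge.

| Factor types | Subset merges | All merges |
|---|---|---|
| Unary costs and hard linear equations modulo two | $1$ | $1$ |
| Cuts with two labels | $1/\chi_f(G)$ | $1/2$ |
| Binary products $a_1\cdots a_k$, for all $k$ | $1/\chi_f(G)$ | $1/\omega(G)$ |
| The binary ownership check $(1-a-a')^2$ | $1/\chi_f(G)$ | $1/\chi_f(G)$ |
| Cuts with two labels and hard balance constraints | $1/\chi_f(G)$ | $1/\chi_f(G)$ |
| Cuts with three or more labels | $1/\chi_f(G)$ | $1/\chi_f(G)$ |

Only the first language is modular, so Proposition 1 gives the middle column. Retention never exceeds one, because a single proposal may already be optimal. This settles the first row.

**Languages with a midpoint rule.** For the two-label cut $|a-a'|$, choose the minimum or the maximum with equal probability. Inequality (5) is then the usual submodular inequality, so the retention is at least $1/2$. One cut edge between two blocks shows equality: either agent can remove its unit cost, but the cost can be removed only once.

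The product $a_1\cdots a_k$ models a check that passes as soon as any one of $k$ components is repaired. It is nondecreasing, so the minimum is a midpoint rule. One such factor on a maximum clique, started at all ones, has total singleton gain $\omega(G)$ and best gain one. This also shows that the constant $1/r$ in Theorem 2 cannot be improved in general.

**Languages without a midpoint rule.** The ownership check is the discount factor in the running example of [1]. In the test $x=(0,0)$, $y=(1,1)$, both single edits have cost zero, while every $h(x,y)$ has cost one.

The agents in the road-network experiment of [1] preserve label balance. Suppose balance is imposed as a hard constraint, already in the two-variable form $a+a'=1$. The edit from $(0,1)$ to $(1,0)$ within one part forces $h(0,1)\ne h(1,0)$, so $h$ returns either the base or the union. Both have cost one in the cut test $x=(0,1)$, $y=(1,0)$, whose single edits have cost zero. Balance therefore restores the full fractional chromatic loss.

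Finally, consider the cut $\mathbf 1[a\ne a']$ with at least three labels. A midpoint rule would give the symmetric fractional polymorphism $f$ of (15). For $a\neq a'$, the tuples $(a,a)$ and $(a',a)$ give $\Pr[f(a,a')=a]\ge1/2$. By symmetry, $f$ always returns one of its two arguments.

For distinct $a,a',a''$, the tuples $(a,a)$ and $(a',a'')$ then give

$$
\Pr\big[f(a,a')=f(a,a'')=a\big]\ge\tfrac12 .
$$

Letting each of the three labels play the role of $a$ gives three disjoint events of probability at least $1/2$, which is impossible.

## 7 Conclusion

Whether the fractional chromatic loss can be avoided depends on a two-edit condition on the factor types. With a midpoint rule, a fixed list of merges retains a $1/r$ fraction and gives a convergence rate that does not involve $\chi_f(G)$. Without one, the guarantee of Li, Demidovich and Richtárik is optimal on every graph, even among coordinators that may rewrite all edited variables.

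In the favorable case, $1/r$ is the best guarantee that holds for all languages, although a particular language may allow more. We have not determined that finer value in general.
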